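\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Tight Guarantees for Calibrated Recommendations\\ with Decaying Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation list is \emph{calibrated} if its mixture of genres, weighted by the attention each position receives, resembles the user's interests. Kleinberg, Ryu, and Tardos proved two guarantees for this problem under the Hellinger overlap. When every item has a single genre, the greedy algorithm is a $2/3$-approximation. When items are mixtures of genres, there is a $(1-1/e)$-approximation. They asked whether either constant can be improved.

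We determine the right constant in both cases. Our main result is that, with a single genre per item, the worst-case ratio of the greedy algorithm is exactly an explicitly defined number $\rho=0.921\ldots$. For mixtures of genres, we give a randomized $(\alpha-\varepsilon)$-approximation, where $\alpha=e^{-1}\sum_{n\ge1}\sqrt n/n!=0.773\ldots$. This matches a known hardness bound for concave coverage. Both results allow arbitrary decaying weights.
\end{abstract}

\section{Introduction}

A person with several interests is poorly served by a page of recommendations devoted to just one of them. Which interests a page serves depends on the order of its items as well as on their content, because readers look mostly at the top. This paper asks how well simple and efficient algorithms can account for both effects.

\paragraph*{Calibration and decaying attention}
Steck~\cite{Steck} proposed comparing the genre distribution of the recommended items with a target distribution for the user. Kleinberg, Ryu, and Tardos~\cite{KRT} gave approximation guarantees for the version in which positions carry decreasing weights. In their \emph{discrete} model, each item has one genre, and each genre can be used any number of times. They showed that filling the list greedily from the top achieves $2/3$ of the optimal Hellinger overlap. In their \emph{distributional} model, each item has its own mixture of genres and can be shown only once. Here they obtained $1-1/e$ by submodular maximization over a matroid.

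They left open whether $2/3$ is tight for the greedy algorithm, which never fell below $0.93$ in their simulations. They also asked whether $1-1/e$ can be beaten in the distributional model.

\paragraph*{The present work: Tight guarantees}
We answer both questions. In Section~\ref{sec:discrete} we show that the worst-case ratio of the greedy algorithm equals a constant $\rho$ with $0.921<\rho<0.922$, under every tie-breaking rule (Theorem~\ref{thm:greedy}). In Section~\ref{sec:dist} we achieve $0.773\ldots-\varepsilon$ in the distributional model, and observe that any larger constant is NP-hard (Theorem~\ref{thm:dist}). The second result holds, with the appropriate constant, for all the power overlap measures of~\cite{KRT}. We do not improve their $1-1/e$ bound for other overlap measures.

\paragraph*{Overview of results}
The bad instances for the greedy algorithm have one popular genre and a sequence of ever less popular ones. The popular genre should receive the first two slots. The greedy algorithm narrowly prefers to open a new genre with the second slot, and from then on every slot lands one genre too far down the sequence. We define $\rho$ as the worst ratio of such a cascade.

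Most of the work is in showing that no instance is worse. We give each slot a price, computed backwards from the end of the list by a recursion modeled on the cascade. We then show that no genre can profit much by buying any set of slots at these prices. For most genres this holds even if slots can be bought fractionally. For genres resembling the popular genre of the cascade, we must also use the indivisibility of slots.

In the distributional model, we maximize a concave Poisson relaxation and let the items request positions independently. Once a constant number of top positions have been guessed, the requests can almost always be met by moving items upwards.

\section{Related Work}

The closest work is~\cite{KRT}, whose models we use unchanged. It builds on the same authors' $1/2$ bound for ordered-submodular functions~\cite{KRT22}. We know of no later improvement to either of its guarantees for general weights and targets, apart from the following connection to scheduling.

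The discrete model is a load-balancing problem on related machines: slots are jobs, genre $g$ is a machine of speed $1/p(g)$, and we maximize the sum of the square roots of the completion times. Epstein and Levin~\cite{EL} give an efficient polynomial-time approximation scheme for that problem, using integer and dynamic programming. So the open question in the discrete model concerns the greedy algorithm, rather than approximability. When the target is uniform, the greedy algorithm is the Longest Processing Time rule on identical machines. Palma Foster, Schewior, and Soto~\cite{PSS} show that this rule achieves $11/12$ for every common nonnegative, nondecreasing concave objective, by comparison with the configuration LP. Our prices likewise give a dual solution to a configuration LP. Their result does not cover non-uniform targets, which is where our worst cases lie.

The constant in our distributional result comes from Barman, Fawzi, and Ferm\'e~\cite{BFF}. They prove matching algorithmic and hardness bounds for concave coverage, where each chosen set contributes $0$ or $1$ to each element and order plays no role. We use their hardness theorem directly. Our algorithm borrows their comparison with Poisson variables, as well as the idea of Dughmi, Roughgarden, and Yan~\cite{DRY} of optimizing the expected value of a Poisson rounding when it is concave. What we add is the treatment of ranked lists of distinct, mixed-genre items.

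\section{Problem Statement}

A user has a target distribution $p$ over finitely many genres. A list has $k$ positions, or \emph{slots}, with weights $w_1\ge\dots\ge w_k>0$ summing to $1$. Item $i$ has genre distribution $q_i$, and a list $\pi$ induces the distribution $q(\pi)=\sum_jw_jq_{\pi_j}$. For $0<\theta<1$, its \emph{power overlap} is
\[
G_\theta(\pi)=\sum_g p(g)^{1-\theta}\,q(\pi)(g)^\theta .
\]
The \emph{Hellinger overlap} is $G_{1/2}$. We write $\OPT$ for the largest overlap of a feasible list.

In the \emph{distributional model}, a feasible list consists of $k$ distinct items from a catalog of $K\ge k$ items. In the \emph{discrete model}, a list is an arbitrary assignment of slots to genres. Write $c_g=\sqrt{p(g)}$ and $w(S)=\sum_{i\in S}w_i$. If genre $g$ receives the set $S_g$, we call $w(S_g)$ its \emph{load}, and the Hellinger overlap is
\[
\sum_g c_g\sqrt{w(S_g)} .
\]
The \emph{greedy algorithm} takes the slots in the order $1,\dots,k$ and assigns each to a genre where it increases this sum the most. We call this increase $m_i>0$ the \emph{gain} of slot $i$, so the algorithm's value is $\ALG=\sum_i m_i$. Scaling all the $c_g$, or all the $w_i$, changes neither the greedy choices nor $\ALG/\OPT$. We therefore drop both normalizations in the next section.

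\section{The Greedy Algorithm in the Discrete Genre Model}\label{sec:discrete}

We begin with the bad instances, since they determine both the constant and the shape of the analysis. Throughout, let
\[
h(w)=\sqrt{1+w}-1 .
\]
This is the gain from adding weight $w$ to a genre with coefficient $1$ and load $1$.

\begin{definition}[Chains]
A \textbf{chain} is a finite sequence $1=s_0\ge s_1\ge\dots\ge s_n>s_{n+1}=0$. Writing $\sigma_j=\sqrt{s_{j+1}/s_j}$, we define
\begin{equation}\label{eq:rho}
\rho=\inf_{\text{chains}}\ \frac{1+\sum_{j=0}^n h(s_j)}{\sqrt2+\sum_{j=0}^n h(s_j)\,\sigma_j}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:greedy}
In the discrete model with the Hellinger overlap, and under any tie-breaking rule, the infimum of $\ALG/\OPT$ over all instances is exactly $\rho$. Moreover, $0.921<\rho<0.922$.
\end{theorem}

\subsection{Chains and Bad Instances}

\begin{proposition}\label{prop:bad}
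For every chain, there are instances on which $\ALG/\OPT$ exceeds the ratio in \eqref{eq:rho} by at most an arbitrarily small amount.
\end{proposition}

\begin{proof}
Take slots of weights $1,s_0,\dots,s_n$. Take a genre $*$ with coefficient $1-\delta$, for small $\delta>0$, and genres $j=0,\dots,n$ with $c_j=h(s_j)/\sqrt{s_j}$. Since $h(s)/\sqrt s$ is increasing, $\sqrt2-1=c_0\ge\dots\ge c_n$.

The first slot goes to $*$. Inductively, the slot of weight $s_j$ goes to genre $j$, up to renaming genres with equal coefficients. Indeed, genre $j$ is the best empty genre and offers $h(s_j)$. Genre $*$ offers $(1-\delta)h(s_j)$. A genre $l<j$ offers $h(s_l)h(s_j/s_l)\le\frac12s_lh(s_j/s_l)\le\frac12h(s_j)$, by concavity. So $\ALG=1-\delta+\sum_jh(s_j)$.

Giving the first two slots to $*$, and the slot of weight $s_{j+1}$ to genre $j$, has value $(1-\delta)\sqrt2+\sum_jh(s_j)\sigma_j$. Now let $\delta\to0$.
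\end{proof}

For the converse we use the constants
\[
R=1/\rho,\qquad A=\tfrac12\bigl(R+\sqrt{R^2-1}\bigr),\qquad \nu=\sqrt2-R,\qquad \beta=0.029 .
\]
Appendix~\ref{app:R} proves the first of the following bounds, and the others follow from it:
\begin{equation}\label{eq:num}
1.085\le R\le1.0857,\qquad 0.7529\le A\le0.7543,\qquad 0.3285\le\nu\le0.3293 .
\end{equation}
Since $R-A=1/(4A)$, we also have
\begin{equation}\label{eq:A}
R-\sigma\ge A(1-\sigma^2)\quad\text{for all }\sigma,\text{ with equality at }\sigma=1/(2A).
\end{equation}

The exact value of $\rho$ enters the analysis only through the following function. For $0\le w\le1$, let
\[
P(w)=\inf_{\text{chains}}\ \sum_{j=0}^n h(s_jw)(R-\sigma_j),
\qquad\text{and put}\qquad \ell(w)=\nu+\beta(1-w).
\]

\begin{lemma}\label{lem:P}
On $(0,1]$, the function $P(w)/w$ is nonincreasing and satisfies $\ell(w)\le P(w)/w\le A/2$. Moreover,
\begin{equation}\label{eq:bellman}
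P(w)\le h(w)\bigl(R-\sqrt{W/w}\bigr)+P(W)\qquad\text{for }0\le W\le w .
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity holds because each $h(s_jw)/w$ is nonincreasing. For \eqref{eq:bellman} with $W>0$, replace a chain $(s_j)$ by the chain $1,s_0W/w,s_1W/w,\dots$. For $W=0$, use the chain $1,0$. For the upper bound, take increasingly long chains with $s_j=(2A)^{-2j}$, and apply $h(x)\le x/2$ and the equality case of \eqref{eq:A}.

For the lower bound, fix a chain. The definition of $\rho$ gives $\sum_jh(s_j)(R-\sigma_j)\ge\nu$. For $s,w\in(0,1]$,
\[
\frac{h(sw)}w-h(s)=\frac{s^2(1-w)}{(1+\sqrt{1+sw})(1+\sqrt{1+s})(\sqrt{1+sw}+\sqrt{1+s})}\ge0.0606\,s^2(1-w).
\]
The maximum of $\sigma-0.48\sigma^4$ is $\frac34(1.92)^{-1/3}<0.605$, so $R-\sigma\ge0.48(1-\sigma^4)$. Hence
\[
\sum_js_j^2(R-\sigma_j)\ge0.48\sum_j(s_j^2-s_{j+1}^2)=0.48 .
\]
Together these give $P(w)/w\ge\nu+0.0606\cdot0.48\,(1-w)\ge\ell(w)$.
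\end{proof}

\subsection{Pricing the Slots}

Fix an instance and a run of the greedy algorithm, and let $S_g$ be the set of slots that it gives to genre $g$. The guarantee rests on the following lemma.

\begin{lemma}\label{lem:prices}
There are prices $y_1,\dots,y_k\ge0$ such that, for every genre $g$ and every set $S$ of slots,
\[
c_g\sqrt{w(S)}-\sum_{i\in S}y_i\ \le\ B_g:=\sum_{i\in S_g}(Rm_i-y_i).
\]
\end{lemma}

We first deduce the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Apply Lemma~\ref{lem:prices} to each genre and the set it receives in an optimal solution. Summing gives $\OPT-\sum_iy_i\le R\cdot\ALG-\sum_iy_i$, that is, $\ALG\ge\rho\cdot\OPT$. Proposition~\ref{prop:bad} shows that this is tight, and \eqref{eq:num} gives the numerical bounds.
\end{proof}

To construct the prices, we first define a \emph{rate} $\mu_i$ for each slot, to be thought of as a price per unit of weight. An \emph{offer} is either a pair $(j,W)$ with $W\ge w_j$, which has weight $W$ and cost $\mu_jW$, or the \emph{null offer}, which has weight and cost $0$. Set $\mu_{k+1}=\infty$, and for $i=k,\dots,1$ define
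\begin{equation}\label{eq:rates}
C_i=\min\Bigl\{m_i\bigl(R-\sqrt{W/w_i}\bigr)+\text{cost}\Bigr\},\qquad \mu_i=\min\{\mu_{i+1},\,C_i/w_i\}.
\end{equation}
The first minimum ranges over the null offer and all offers $(j,W)$ with $j>i$ and $W\le w_i$. Note that $0<\mu_1\le\dots\le\mu_k$.

Call slot $i$ \emph{tight} if $\mu_iw_i=C_i$. Slot $k$ is tight. Let $i^*$ be the first tight slot at or after $i$, so that $\mu_i=\mu_{i^*}$. The slots that share a value of $i^*$ form a \emph{block}. The price of slot $i$ is $y_i=\mu_iw_i+b_i$, where the small \emph{surcharge} $b_i$ is
\[
b_i=\begin{cases}\mu_i\min\{0.08\,(w_i-w_{i^*}),\ 0.012\,w_i\}&\text{if }\mu_iw_i\le0.6\,m_i,\\ 0&\text{otherwise.}\end{cases}
\]
The null offer gives $\mu_iw_i\le Rm_i$, and $b_i>0$ implies $y_i\le0.61m_i$. Hence every term of every $B_g$ is nonnegative.

\begin{lemma}\label{lem:tight}
If slot $i$ is tight, then $\mu_i\ge Am_i/w_i$.
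\end{lemma}

\begin{proof}
Let the offer attaining $C_i$ have weight $\sigma^2w_i$, where $0\le\sigma\le1$. It costs at least $\mu_i\sigma^2w_i$, so $\mu_iw_i(1-\sigma^2)\ge m_i(R-\sigma)>0$. Thus $\sigma<1$, and \eqref{eq:A} gives the claim.
\end{proof}

From now on we fix a genre $g$. Lemma~\ref{lem:prices} is trivial if $c_g=0$, so we scale the coefficients to make $c_g=1$. If $S_g\neq\emptyset$, let $a$ be its first slot, and scale the weights to make $w_a=1$, so that $m_a=1$. These scalings multiply all values, gains and prices by a common factor.

The \emph{surplus} of an offer of weight $W$ is $\sqrt W$ minus its cost. The surplus of a set $S$ is $\sqrt{w(S)}-\sum_{i\in S}y_i$. Since rates are nondecreasing, a set $S$ with first slot $j$ has surplus at most that of the offer $(j,w(S))$.

Call slot $j$ \emph{early} if $g$ is still empty after slot $j^*$ has been assigned. The early slots form a prefix of the list, and the next lemma says that they are too expensive to interest $g$.

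\begin{lemma}\label{lem:early}
Let $(j,W)$ be an offer with $j$ early. Then the null offer, or some offer of a slot after $j^*$, has surplus larger by at least $(R-1)\sqrt{w_{j^*}}$.
\end{lemma}

\begin{proof}
Let $i=j^*$. Genre $g$ was empty when slot $i$ was assigned, so $m_i\ge\sqrt{w_i}$. By Lemma~\ref{lem:tight}, $\mu_i>1/(2\sqrt{w_i})$, so $\sqrt W-\mu_iW$ is decreasing for $W\ge w_i$. If the offer attaining $C_i$ has weight $W'$ and cost $y'$, then
\[
\sqrt W-\mu_jW\le\sqrt{w_i}-C_i\le\sqrt{W'}-y'-(R-1)\sqrt{w_i}.\qedhere
\]
\end{proof}

\subsection{Verifying the Prices}

The last ingredient expresses the indivisibility of slots. Let
\[
\psi(u)=\sqrt{2+u}-\sqrt2-\nu u .
\]
This is the extra surplus from buying weight $2+u$, rather than weight $2$, at rate $\nu$. It is slightly positive for small $u>0$. However, a total weight strictly between $2$ and $3$ cannot be made from slots of weight $1$, and slots of other weights will turn out to cost more. The next lemma, proved in Appendix~\ref{app:bundle}, compares the two effects.

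\begin{lemma}\label{lem:bundle}
We have $\psi(2/3)<0$. Further, let $d\ge0$ and
\[
e(w)=\begin{cases}w\,\bigl(\beta(1-w)-d\bigr)^+&\text{if }0\le w\le1,\\ \min\{0.866\,\beta\,(w-1),\ 0.00383\}&\text{if }w>1.\end{cases}
\]
If finitely many numbers $v_i\ge0$ sum to $2+u$, where $0\le u\le2/3$, then
\[
\sum_ie(v_i)+du+(d-0.14\beta)^+\ge\psi(u).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
We must show that every set has surplus at most $B_g$. If $S_g=\emptyset$, then all slots are early, and repeated use of Lemma~\ref{lem:early} shows that no surplus is positive. So assume $S_g\ne\emptyset$, and write $\mu=\mu_a$.

Let $U$ be the largest surplus among the null offer and the offers $(j,W)$ with $j\ge a$. Then
\[
U\le\max_{W\ge0}\bigl(\sqrt W-\mu W\bigr)=\frac1{4\mu}.
\]
A slot before $a$ that is not early lies in the block of $a$, so its offers duplicate offers of $a$. By repeated use of Lemma~\ref{lem:early}, every set has surplus at most $U$, and every set containing an early slot has surplus at most $U-(R-1)$. We will also use
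\begin{equation}\label{eq:fluid}
1.012\,x+\frac1{4x}\le R\qquad\text{for }0.336\le x\le0.64,
\end{equation}
which by convexity needs checking only at the two endpoints.

\medskip\noindent
\textbf{Case 1: $g$ receives at least two slots of the block of $a$.}
Let these slots have total weight $\tau^2$, and hence total gain $\tau$. The last of them, say $i$, has $w_i\le\tau^2/2$. Therefore
\[
\mu\le\frac{Rm_i}{w_i}=\frac R{\tau+\sqrt{\tau^2-w_i}}\le\frac{0.64}\tau .
\]
Slot $a^*$ also has weight at most $\tau^2/2$, and $g$ had load at most $\tau^2$ when that slot was assigned. By the greedy choice and Lemma~\ref{lem:tight},
\[
\mu\ge\frac{A}{\tau+\sqrt{\tau^2+w_{a^*}}}\ge\frac{0.338}\tau .
\]
Applying \eqref{eq:fluid} with $x=\mu\tau$ gives $B_g\ge R\tau-1.012\mu\tau^2\ge1/(4\mu)\ge U$.

\medskip\noindent
\textbf{Case 2: $a$ is the only slot of $g$ in its block, and $\mu\ge0.336$.}
If $\mu\le0.6$, then \eqref{eq:fluid} gives $B_g\ge R-1.012\mu\ge U$. If $\mu>0.6$, then $b_a=0$, so $B_g\ge R-\mu$. Consider an offer counted in $U$. If its weight $W$ is at least $1$, its surplus is at most $\sqrt W-\mu W\le1-\mu$. If $W<1$, it appears in the minimum defining $C_a$, so its surplus is at most $R-C_a\le R-\mu$. Again $U\le B_g$.

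\medskip\noindent
\textbf{Case 3: $a$ is the only slot of $g$ in its block, and $\mu<0.336$.}
By Lemma~\ref{lem:tight}, slot $a$ is not tight. Let $z=w_{a^*}\le1$. The greedy choice gives $m_{a^*}\ge h(z)$, so $\mu\ge A/(1+\sqrt{1+z})$. It follows that $\mu>0.3118$ and $z>1/2$. Writing $b=b_a$, we have
\begin{equation}\label{eq:b}
b\le\min\{\beta(1-z),\ 0.14\beta\}.
\end{equation}
Let $E\ge0$ be the contribution to $B_g$ of the slots other than $a$. Our goal is to show, for every set $S$, that
\begin{equation}\label{eq:goal}
\operatorname{surplus}(S)+\mu+b\le R+E .
\end{equation}
Since $1/(4\mu)+1.012\mu<1.118$, this holds if $E\ge0.033$ or if $S$ contains an early slot. We assume from now on that neither is the case.

\smallskip\noindent
\emph{Step 1: $g$ grows only a little before the rates become high.}
Let $a=i_1<\dots<i_N$ be the slots of $g$, and set $i_{N+1}=k+1$. Let $t_j^2$ be the load of $g$ after slot $i_j$. Let $n$ be the least index such that $n=N$ or $\mu_{i_{n+1}}\ge A/(2t_n)$, and write $t=t_n=1+s$.

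For $2\le j\le n$, slot $i_j$ has gain $m=t_j-t_{j-1}\le h(1)<0.42$. Its weight is $m(2t_{j-1}+m)$ and its rate is below $A/(2t_{j-1})$. So its price is at most $\max\{Am(1+m/2),\,0.61m\}$, and it contributes at least $m(0.331-0.378m)$ to $E$. This expression exceeds $0.033$ on $[0.12,0.42]$, so each such gain is below $0.12$. These gains sum to $s$, and hence $E\ge0.285s$. As each gain is also at most $s$, we conclude that
\begin{equation}\label{eq:E}
s<0.12\qquad\text{and}\qquad E\ge s\,(0.331-0.378s).
\end{equation}

\smallskip\noindent
\emph{Step 2: the rates are at least those of a chain.}
Let $D(W)=tP(W/t^2)$. We show by backward induction that $\mu_i\ge D(w_i)/w_i$ for all $i\ge a$. Since $D(W)/W$ is nonincreasing, the claim for slot $j$ implies that each offer $(j,W)$ with $W\le1$ costs at least $D(W)$.

For $i\ge i_{n+1}$ we have $\mu_i\ge A/(2t)$, and Lemma~\ref{lem:P} gives the claim. If $i$ is not tight, then $\mu_i=\mu_{i+1}$ and the claim is inherited from $i+1$. If $i<i_{n+1}$ is tight, then $g$ had load at most $t^2$ when slot $i$ was assigned, so $m_i\ge t\,h(w_i/t^2)$. Let $W$ be the weight of the offer attaining $C_i$. By \eqref{eq:bellman},
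\[
\mu_iw_i\ge t\,h(w_i/t^2)\bigl(R-\sqrt{W/w_i}\bigr)+D(W)\ge D(w_i),
\]
which completes the induction.

A tight slot with $a<i<i_2$ satisfies the stronger bound $m_i\ge h(w_i)$. Applying \eqref{eq:bellman} to $w_i$ and $W/t^2$ then gives
\[
\mu_iw_i\ge h(w_i)\bigl(R-\sqrt{W/w_i}\bigr)+tP(W/t^2)\ge tP(w_i)-sR\,h(w_i).
\]
So for such a slot,
\begin{equation}\label{eq:rate}
\mu_i\ge\ell(w_i)-s\,\Delta(w_i),\qquad\text{where}\quad\Delta(w)=\frac R{1+\sqrt{1+w}}-\ell(w).
\end{equation}
The function $\Delta$ is convex, with $\Delta(0)<0.186$, $\Delta(1/2)<0.146$ and $\Delta(1)<0.122$.

\smallskip\noindent
\emph{Step 3: the range $s\ge0.05$.}
Apply \eqref{eq:rate} to $a^*$. With $z>1/2$ and \eqref{eq:b}, this gives $\mu-b\ge x:=0.3285-0.146s$. The function $v+1/(4v)$ has derivative below $-1$ on $(0,0.336]$, so
\[
U+\mu+b\le\frac1{4\mu}+\mu+b\le x+\frac1{4x}.
\]
The right side is convex in $s$. It is below $1.1$ at $s=0.05$ and below $1.115$ at $s=0.12$. The concave function $1.085+s(0.331-0.378s)$ exceeds these two values at the same points. Thus \eqref{eq:E} yields \eqref{eq:goal}.

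\smallskip\noindent
\emph{Step 4: the range $s<0.05$.}
Put $\eta=0.186s\le0.0093$. By \eqref{eq:E}, $E\ge0.312s\ge\frac53\eta$. We claim that
\begin{equation}\label{eq:repair}
\mu_i+\eta\ge\ell(w_i)\qquad\text{for all }i\ge a .
\end{equation}
As $\mu_i=\mu_{i^*}$ and $\ell$ is decreasing, it suffices to treat tight slots. For $i<i_2$ the claim follows from \eqref{eq:rate}. For $i_2\le i<i_{n+1}$ we have $w_i\le w_{i_2}\le t^2-1$, so Lemma~\ref{lem:tight} gives
\[
\mu_i\ge\frac A{t+\sqrt{2t^2-1}}\ge\frac A{2+3s}.
\]
For $i\ge i_{n+1}$ we also have $\mu_i\ge A/(2t)\ge A/(2+3s)$. The function $A/(2+3s)+0.186s$ decreases on $[0,0.05]$, and at $0.05$ it exceeds $0.359>\nu+\beta$. This proves \eqref{eq:repair}.

Let $d=\mu+\eta-\nu$. Taking $i=a^*$ in \eqref{eq:repair} gives $d\ge\beta(1-z)\ge0$. Consequently
\[
b\le\min\{d,\,0.14\beta\}\qquad\text{and}\qquad\mu\ge\nu-\eta\ge0.3192 .
\]
Let $W=w(S)$. No slot of $S$ is early, so they all have rate at least $\mu$.

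Suppose first that $W\notin(2,8/3)$. The concave function $\sqrt W-\mu W$ peaks at $1/(4\mu^2)\in(2,8/3)$. Hence, for some $W'\in\{2,8/3\}$, the left side of \eqref{eq:goal} is at most
\[
\sqrt{W'}-\mu W'+\mu+b=R+\psi(W'-2)+(\eta-d)(W'-1)+b\le R+\tfrac53\eta\le R+E .
\]

Suppose now that $W=2+u$ with $0<u<2/3$. With $e$ as in Lemma~\ref{lem:bundle}, each $i\in S$ satisfies
\[
y_i+(\eta-\nu)w_i\ge dw_i+e(w_i).
\]
For $w_i\le1$ this follows from $\mu_i\ge\mu$ and \eqref{eq:repair}, noting that $w_i<1$ forces $i>a$ and that $e(1)=0$. If $w_i>1$, then $i$ precedes $a$ in its block, so $m_i\ge\sqrt{w_i}$ and $\mu w_i/m_i\le0.336\sqrt{8/3}<0.6$. The surcharge therefore applies, and $b_i\ge0.3192\min\{0.08(w_i-1),\,0.012\}\ge e(w_i)$.

Let $X=\sum_{i\in S}\bigl(y_i+(\eta-\nu)w_i\bigr)$. Summing over $S$ and using Lemma~\ref{lem:bundle},
\[
X\ge\psi(u)+2d-(d-0.14\beta)^+\ge\psi(u)+d+b .
\]
Finally, the left side of \eqref{eq:goal} equals
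\[
R+\psi(u)+\eta(1+u)+d+b-X\le R+\tfrac53\eta\le R+E.\qedhere
\]
\end{proof}

\section{Optimal Approximation in the Distributional Genre Model}\label{sec:dist}

Fix $0<\theta<1$, and let $\alpha_\theta=e^{-1}\sum_{n\ge1}n^\theta/n!$. This is the $\theta$-th moment of a Poisson variable with mean $1$. It always exceeds $1-1/e$, and $\alpha_{1/2}=0.773\ldots$.

We work with item-position pairs. For a nonnegative array $Y=(Y_{ij})$, define
\[
F(Y)=\sum_gp(g)^{1-\theta}\Bigl(\sum_{i,j}Y_{ij}\,w_j\,q_i(g)\Bigr)^\theta .
\]
This function is monotone and subadditive, and it equals $G_\theta(\pi)$ at the incidence array $x^\pi$ of a list $\pi$. Let $\mathcal X$ be the polytope of arrays $x\ge0$ with $\sum_ix_{ij}=1$ for each position $j$ and $\sum_jx_{ij}\le1$ for each item $i$. Our relaxation is $\Phi(x)=\E F(N)$, where the $N_{ij}$ are independent Poisson variables with means $x_{ij}$.

\begin{proposition}\label{prop:relax}
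The function $\Phi$ is concave, and $\Phi(x^\pi)\ge\alpha_\theta G_\theta(\pi)$ for every list $\pi$.
\end{proposition}

\begin{proof}
Fix a genre, and write $a_{ij}=w_jq_i(g)$. Up to a positive constant factor, $z^\theta$ equals $\int_0^\infty(1-e^{-\lambda z})\lambda^{-1-\theta}\,d\lambda$. Concavity follows because
\[
\E\exp\Bigl(-\lambda\sum a_{ij}N_{ij}\Bigr)=\exp\Bigl(-\sum x_{ij}\bigl(1-e^{-\lambda a_{ij}}\bigr)\Bigr)
\]
is convex in $x$. For the second claim, sum only over the pairs of $\pi$, and assume that $T=\sum a_{ij}$ is positive. Jensen's inequality gives $(\sum a_{ij}N_{ij})^\theta\ge T^\theta\sum(a_{ij}/T)N_{ij}^\theta$. The right side has expectation $\alpha_\theta T^\theta$.
\end{proof}

\begin{proposition}\label{prop:round}
For each $\delta\in(0,1)$ there is a constant $L$ with the following property. Given $x\in\mathcal X$ that is integral in the first $L$ positions, we can efficiently sample a list $\pi$ with $\E G_\theta(\pi)\ge(1-\delta)\Phi(x)-\delta\cdot\OPT$.
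\end{proposition}

\begin{proof}
Choose $L$ with $\sum_{n>L}n^2e^{-\delta^2n/2}\le\delta$. Independently, each item $i$ requests at most one position, choosing $j$ with probability $x_{ij}$. Let $Y$ be the array of requests.

We first show that $\E F(Y)\ge\Phi(x)$, by replacing the rows of $N$ with those of $Y$ one at a time. Condition on the other rows, and let $f_j$ be the increase in $F$ from adding the single pair $(i,j)$. By concavity of $z^\theta$, the Poisson row adds at most $\sum_jN_{ij}f_j$. This has mean $\sum_jx_{ij}f_j$, which is exactly what the row of $Y$ adds in expectation.

Next, delete each request independently with probability $\delta$, leaving $Y'$. Since $z'^{\,\theta}\ge(z'/z)z^\theta$ for $0\le z'\le z$, we get $\E F(Y')\ge(1-\delta)\Phi(x)$.

Let $Z_j$ count the remaining requests for positions $1,\dots,j$. Let $Z$ be the largest $Z_j$ with $Z_j>j$, or $0$ if there is none. If $Z=0$, we sort the requesting items by requested position, as in~\cite{KRT}, and complete the list with unused items. No item is placed later than it requested, so $G_\theta(\pi)\ge F(Y')$.

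If $Z>0$, we output any list. To bound the loss, deal the sorted requests cyclically into $Z$ groups. For every $j$, each group has at most $\lceil Z_j/Z\rceil\le j$ requests for the first $j$ positions. By the previous paragraph each group is worth at most $\OPT$, so $F(Y')\le Z\cdot\OPT$. In both cases, $G_\theta(\pi)\ge F(Y')-Z\cdot\OPT$.

It remains to bound $\E Z$. For $j\le L$ we always have $Z_j\le j$. For $j>L$, the variable $Z_j$ is a sum of independent indicators with mean $(1-\delta)j$. The Chernoff bound gives $\Pr[Z_j\ge n]\le e^{-\delta^2n/2}$ for $n>j$. Hence
\[
\E Z\le\sum_{n>L}\ \sum_{L<j<n}n\Pr[Z_j=n]\le\delta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dist}
Fix $\theta\in(0,1)$ and $\varepsilon>0$. In the distributional model, a randomized polynomial-time algorithm finds a list $\pi$ with $\E G_\theta(\pi)\ge(\alpha_\theta-\varepsilon)\OPT$. Approximation within $\alpha_\theta+\varepsilon$ is NP-hard.
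\end{theorem}

\begin{proof}
Assume $\varepsilon<1$, let $\delta=\varepsilon/3$, and take $L$ from Proposition~\ref{prop:round}. If $k\le L$, try all lists. Otherwise, try each of the at most $K^L$ choices of the first $L$ items. For each, approximately maximize $\Phi$ over the corresponding face of $\mathcal X$ and round the result. Return the best list found.

To maximize $\Phi$, note that $\partial\Phi/\partial x_{ij}=\E[F(N+\mathbf 1_{ij})-F(N)]$. A sample of this difference lies in $[0,M]$, where $M=\max_{i,j}F(\mathbf 1_{ij})\le\OPT$. For a concave function on a convex set of diameter $D$, with unbiased gradient samples of norm at most $H$, the average of $T$ projected stochastic gradient iterates has expected error $O(DH/\sqrt T)$~\cite{NJLS}. Here $DH\le KkM$, so polynomially many steps give expected error at most $\delta\cdot\OPT$. For the correct choice of the first $L$ items, Propositions~\ref{prop:relax} and~\ref{prop:round} give expected value at least $((1-\delta)(\alpha_\theta-\delta)-\delta)\OPT\ge(\alpha_\theta-\varepsilon)\OPT$.

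For hardness we use the following result~\cite[Theorem~4 and Table~1]{BFF}. Given $T_1,\dots,T_K\subseteq[n]$ and $k$, it is NP-hard to approximate
\[
\max_{|I|=k}\ \sum_{g\in[n]}\bigl|\{i\in I:g\in T_i\}\bigr|^\theta
\]
within $\alpha_\theta+\varepsilon$. Take genres $0,1,\dots,n$, with $p$ uniform on $[n]$, and take equal position weights. Let $q_i$ put mass $1/n$ on each element of $T_i$ and the rest on genre $0$. Then $G_\theta$ is a fixed multiple of the displayed objective.
\end{proof}

\section{Conclusion}

We have found the exact worst-case ratio of the greedy algorithm for discrete genres: it always comes within $8\%$ of the optimal Hellinger overlap. For distributional genres, we have shown that decaying attention leaves the approximation threshold for power overlaps where it is for equal weights.

Several questions remain. The chain construction makes sense for every exponent $\theta$, but Case~3 of our analysis uses numerical facts about the square root, and other exponents may have different worst cases. It would also be useful to know the ratio of the greedy algorithm when each genre has only a limited supply of items. Finally, our distributional algorithm enumerates the top of the list, and we do not know how to achieve its guarantee in time polynomial in $1/\varepsilon$.

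\begin{thebibliography}{9}
\bibitem{BFF} S.~Barman, O.~Fawzi, and P.~Ferm\'e. Tight approximation guarantees for concave coverage problems. \emph{STACS}, 2021. arXiv:2010.00970.
\bibitem{DRY} S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. \emph{STOC}, 2011. arXiv:1103.0040.
\bibitem{EL} L.~Epstein and A.~Levin. An efficient polynomial time approximation scheme for load balancing on uniformly related machines. arXiv:1202.4072, 2012.
\bibitem{KRT22} J.~Kleinberg, E.~Ryu, and \'E.~Tardos. Ordered submodularity and its applications to diversifying recommendations. arXiv:2203.00233, 2022.
\bibitem{KRT} J.~Kleinberg, E.~Ryu, and \'E.~Tardos. Calibrated recommendations for users with decaying attention. arXiv:2302.03239, 2023.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19(4):1574--1609, 2009.
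\bibitem{PSS} C.~Palma Foster, K.~Schewior, and J.~A. Soto. Maximizing early work on identical parallel machines via the configuration LP. arXiv:2612.29277, 2026.
\bibitem{Steck} H.~Steck. Calibrated recommendations. \emph{RecSys}, pages 154--162, 2018.
\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Numerical bounds on $R$}\label{app:R}

\paragraph*{Lower bound}
Take increasingly long chains with $s_j=(5/8)^{2j}$. They give $R\ge(\sqrt2+\frac58H)/(1+H)$, where $H=\sum_{j\ge0}h(s_j)$. The first four terms of $H$ sum to less than $0.69643$. By $h(s)\le s/2$, the others sum to less than $0.01911$. Thus $H<0.7156$. The ratio is decreasing in $H$, so $R>1.085$.

\paragraph*{Upper bound}
Let $R_1=1.0857$, $\bar m=\sqrt2-1$, and $Q(m)=0.754m+0.0392m^2/\bar m$. Consider one step of a chain, and write $h(s_j)=m=\kappa\bar m$ and $h(s_{j+1})=x^2m$, where $\kappa,x\in[0,1]$. Since $s_j=m(2+m)$,
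\[
\sigma_j=x\sqrt{\frac{2+x^2m}{2+m}}\le x\Bigl(1-\frac{m(1-x^2)}{2(2+m)}\Bigr)\le x-0.0857\kappa\,x(1-x^2).
\]
Therefore
\[
R_1-\sigma_j-\frac{Q(m)-Q(x^2m)}m\ge0.3317-x+0.754x^2+\kappa\bigl[0.0857x(1-x^2)-0.0392(1-x^4)\bigr].
\]
The right side is affine in $\kappa$, and we check that it is positive at both ends. At $\kappa=0$ it is positive because $4\cdot0.3317\cdot0.754>1$. At $\kappa=1$ it equals
\[
T(x)=0.2925-0.9143x+0.754x^2-0.0857x^3+0.0392x^4 .
\]
We have $T(0.65)>0.0002$, $|T'(0.65)|<0.0004$, and $T''\ge0.99$ on $[0,1]$. So $T\ge0.0002-0.0004^2/1.98>0$ on $[0,1]$.

Multiplying by $m$ and summing along the chain gives
\[
\sum_jh(s_j)(R_1-\sigma_j)\ge Q(\bar m)>0.32855>\sqrt2-R_1 .
\]
This says that the ratio in \eqref{eq:rho} is at least $1/R_1$ for every chain. Hence $R\le1.0857$.

\subsection{Proof of Lemma~\ref{lem:bundle}}\label{app:bundle}

We first record two bounds on $\psi$ over $[0,2/3]$. Since $\nu\ge0.3285$, maximizing over $u$ gives
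\[
\psi(u)\le\frac1{4\cdot0.3285}+2\cdot0.3285-\sqrt2<0.00383 .
\]
Also, with $\phi(u)=0.866u-1.31u^2$,
\[
\psi(u)=\Bigl(\frac1{2\sqrt2}-\nu\Bigr)u-\frac{u^2}{2\sqrt2\,(\sqrt{2+u}+\sqrt2)^2}\le0.0251u-0.038u^2\le\beta\phi(u).
\]
In particular, $\psi(2/3)<0$.

Write $d=\beta x$, and let $\beta\Lambda$ denote the left side of the inequality in the lemma. It suffices to show that $\Lambda\ge\phi(u)$ or that $\sum_ie(v_i)\ge0.00383$.

\paragraph*{Case 1: $x\ge(1-u)/3$.}
Here $\Lambda\ge x(1+u)-0.14\ge(1-u^2)/3-0.14$. Thus
\begin{equation}\label{eq:quad}
\Lambda-\phi(u)\ge\tfrac13\bigl(2.93u^2-2.598u+0.58\bigr),
\end{equation}
which is positive because $2.598^2<4\cdot2.93\cdot0.58$.

\paragraph*{Case 2: $x<(1-u)/3$.}
Call a number \emph{large} if it is at least $1-x$. On $[0,1-x]$ the function $e(v)=\beta v(1-x-v)$ is concave. So if two of the numbers lie in $(0,1-x)$, we can move them apart until one reaches an endpoint, preserving their sum and not increasing $\Lambda$. We may therefore assume that all the nonzero numbers are large, except possibly one number $r<1-x$. Set $r=0$ if there is no exception. Since $3(1-x)>2+u$, there are one or two large numbers.

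If there is one, it exceeds $1+u$. Its $e$-value is then at least $\min\{0.866\beta u,\,0.00383\}$, and we are done. If there are two, they sum to $2+u-r\ge2(1-x)$, so $r\le u+2x$.

Suppose that $r\le u$. The two large numbers together contribute at least $\min\{0.866\beta(u-r),\,0.00383\}$. If the minimum is the second term, we are done. Otherwise,
\[
\Lambda\ge0.866(u-r)+r(1-x-r)+xu\ge0.866u-r^2\ge\phi(u).
\]

Suppose instead that $u\le r\le u+2x$. We use $\Lambda\ge r(1-x-r)+xu+(x-0.14)^+$. This bound is concave in $r$, so it is enough to check the two endpoints. At $r=u$ it is at least $u(1-u)\ge\phi(u)$. At $r=u+2x$ it exceeds $\phi(u)$ by
\[
\Gamma(x)=0.134u+0.31u^2+x(2-4u-6x)+(x-0.14)^+ .
\]
The function $\Gamma$ is concave on each side of $0.14$, so only three values of $x$ need checking. Clearly $\Gamma(0)\ge0$. Next, $\Gamma(0.14)=0.31u^2-0.426u+0.1624$ is positive, as its discriminant is negative. Finally, $\Gamma((1-u)/3)$ is at least the right side of \eqref{eq:quad}. \qed

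\end{document}
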